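# Closing the Divide: Softmax Attention as Linear Attention Plus Noise on Concentrated High-Dimensional Tokens

Claude

*Autonomous unpublished manuscript*

## Abstract

Han et al. found that linear attention matches Softmax attention in vision once it is normalized by subtraction (InLine attention) and given a local residual. Their theory shows that both mechanisms are injective, but not that they compute similar outputs. We prove that they do for a broad non-Gaussian class of tokens.

Suppose that $N$ key–value pairs with short-range dependence share a concentrated law, such as any Lipschitz image of a Gaussian. Suppose also that the query is subgaussian, independent of them, and produces non-degenerate logits. If the head dimension satisfies $d\gg\log N$, then at every temperature from the standard scaling to the hard maximum, the expected Softmax output is asymptotically that of InLine attention with an explicit gain. The condition $d\gg\log N$ cannot be weakened. For independent tokens, InLine attention also has asymptotically no larger variance, and its advantage grows exponentially with the effective logit variance.

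Outside a critical window, a bounded number of neighbors correlated with the query either receive vanishing weight or turn the head into a fixed convolution tap. Finally, consider fixed-depth networks with Lipschitz local blocks and centered non-local heads at the standard temperature. On Lipschitz-generated inputs of polynomial resolution, replacing all Softmax heads by InLine heads, with the same weights, changes the output by a vanishing fraction of the token scale.

## 1 Introduction

Softmax attention costs $\mathcal O(N^2)$ on $N$ tokens. Linear attention [2] costs $\mathcal O(N)$ and is usually less accurate. Han et al. [1] attribute the difference to injectivity and local modeling. Their InLine module restores both properties and outperforms Softmax baselines on several vision tasks.

Injectivity alone does not explain this result. The default InLine head uses the identity kernel, so its output is an affine function of the query, and it remembers only a mean and a covariance of the context. A Softmax head depends on every moment of the context and can put all its weight on one key. A Taylor expansion relates the two when logits are small, but says nothing when attention is sharp.

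In this paper, we show that high dimension and concentration of measure make the two outputs agree even when the attention scores are far apart. Concentration is a standard model for generated images and their deep features [17]. It allows non-Gaussian tokens with nonlinearly dependent coordinates. We place no randomness assumption on the weights.

Our contributions, under the token model of Sec. 3, are as follows.

**(1) Same signal.** When $\log N=o(d)$, Softmax attention has the conditional mean of InLine attention at all temperatures from the standard scaling to the hard maximum (Theorem 1). This range of $N$ is optimal (Proposition 1).

**(2) More noise.** For independent tokens, InLine attention estimates this common signal at least as well as Softmax attention, asymptotically. In long contexts the two outputs agree sample by sample (Theorem 3).

**(3) Local modeling.** We locate the threshold at which a correlated neighbor takes over a Softmax head. The two sides of the threshold are the two terms of the InLine module (Theorem 4).

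**(4) Depth.** At the standard temperature, the equivalence of centered non-local heads survives a fixed number of layers (Theorem 5).

The main tool is a new inequality: the log-Laplace transform of a concentrated vector is nearly quadratic around a typical value of *any* subgaussian vector (Theorem 2).

## 2 Related Works

**Linear Attention.** ViTALiTy [3] combines a first-order expansion of Softmax with a sparse correction, and Scatterbrain [4] combines random features with one. Both approximate the attention scores. We compare outputs in regimes where the scores are not close.

**Softmax Attention on Random Tokens.** The closest earlier results concern Gaussian tokens. Castin et al. [5] show that infinite-context Softmax attention is then exactly affine. Boursier and Boyer [6] transfer this to long finite prompts, with dimension-dependent constants, and Yang [7] studies sharp long-context rates in the Gaussian model. Spectral linearizations are known for kernel matrices [8] and random attention layers [9]. The freezing of a softmax at $\sqrt{2\log N}$ standard deviations comes from the random energy model [10] and has been applied to attention [11]. In fixed dimension the limits are different [12].

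**High-Dimensional Projections.** Most projections of a high-dimensional vector are nearly Gaussian [13] and have nearly linear conditional means [14]. Sodin [15] obtains Gaussian tails in a moderate deviation range. In these works the direction is uniformly random. Jiang, Lee and Vempala [16] study log-concave directions at the central limit scale. Attention needs more: the direction is a token with an uncontrolled law, and a sharp head selects events of probability $1/N$. Theorem 2 covers every subgaussian direction and events of probability $e^{-o(d)}$.

Our proof uses van Handel's form [18] of Talagrand's comparison theorem, together with the coupling and martingale representation in Hua, Song and Tudose [19]. Splitting a measure into well-behaved pieces at small entropy cost is an idea of Austin [21] and Eldan [22].

## 3 Preliminaries

**Attention Formulation.** Let $Q\in\mathbb R^d$ be a query and $X_j=(K_j,V_j)\in\mathbb R^{2d}$, $j=1,\dots,N$, a context, with $N\ge3$. A bar denotes an average over the context. We compare

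$$
O^S=\sum_{j}\frac{e^{\beta Q^\top K_j}}{\sum_i e^{\beta Q^\top K_i}}V_j,
\qquad
O^I=\frac1N\sum_{j}\Big[1+\gamma\,Q^\top(K_j-\bar K)\Big]V_j .
\tag{1}
$$

The inverse temperature $\beta$ ranges over $[d^{-1/2},\infty]$. The left end is the standard scaling, and $\beta=\infty$ averages over the keys with maximal logit. The output $O^I$ is the InLine attention of [1], with the identity kernel and the query rescaled by $\gamma/N$.

**Concentration.** A random vector $X\in\mathbb R^D$ is *concentrated* if

$$\log \mathbb E\, e^{t(f-\mathbb Ef)}\le t^2/2\qquad\text{for all }t\in\mathbb R,$$

whenever $f=\langle\theta,X-\mathbb EX\rangle$ with $|\theta|=1$, or $f=|P(X-\mathbb EX)|$ with $P$ an orthogonal projection. Every 1-Lipschitz image of a standard Gaussian of any dimension is concentrated. After rescaling, so are laws satisfying a log-Sobolev inequality and linear images of vectors with independent bounded coordinates [24].

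A vector $Z\in\mathbb R^D$ is *$\tau$-subgaussian* if $\mathbb E\exp(\langle\theta,Z\rangle^2/4\tau)\le2$ for all unit $\theta$. Then $\mathbb E|Z|^2\le3\tau D$. Moreover, $\xi Z$ is $a^2\tau$-subgaussian for every random scalar with $|\xi|\le a$. Centered concentrated vectors are 1-subgaussian.

**Token Model.** We make three assumptions.

- The $X_j$ have a common concentrated law $\mu$, with covariance $\Sigma$ and blocks $\Sigma_K,\Sigma_V,\Sigma_{VK}$.
- The context splits into at most $\chi\le N$ classes, each consisting of mutually independent tokens.
- The query is 1-subgaussian and independent of the context.

For an image with dependence range $r$, take the context to be the tokens outside the $(2r+1)\times(2r+1)$ window of the query. Then $\chi\le(2r+1)^2$. Sec. 4.4 restores the window.

Put $\ell=\log N$ and $v(Q)=Q^\top\Sigma_KQ$, and define

$$
\gamma=\min\Big\{\beta,\sqrt{2\ell/v(Q)}\Big\},\qquad
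\sigma^2=\gamma^2v(Q),\qquad
s^2=\min\{\beta^2d,\ \ell\}.
\tag{2}
$$

Here $\sigma^2$ is the effective logit variance and $s^2\ge1$ is its deterministic scale. Fix $\kappa\in(0,1]$. The event $\mathcal E=\{v(Q)\ge\kappa d\}$ says that the logits are non-degenerate.

In the *high-dimensional limit*, $d,N\to\infty$ with $\ell=o(d)$, $\log\chi=o(\ell)$ and $\mathbb P(\mathcal E)\to1$. The laws and $\beta$ may vary arbitrarily along the sequence. We use $o_P$ and $O_P$ for orders in probability, and $C$ for universal constants unless stated otherwise.

## 4 Comparing Softmax and InLine Attention in High Dimension

All proofs are in the Appendix.

### 4.1 Linearity of the Attention Function

Define the *signal*

$$M(Q)=\mathbb EV+\gamma\,\Sigma_{VK}Q .$$

When $v(Q)$ and $|\Sigma_{VK}Q|^2$ are of order $d$, the query-dependent part of the signal has norm of order $s$. Errors should be compared with this scale.

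**Theorem 1** (Softmax and InLine attention carry the same signal) *In the token model, for every $\beta\in[d^{-1/2},\infty]$ and for both $O=O^S$ and $O=O^I$,*

$$
\mathbb E\Big[\big|\mathbb E[O\mid Q]-M(Q)\big|^2\,\mathbf 1_{\mathcal E}\Big]\le C_\kappa\,\varepsilon\,s^2,
\qquad
\varepsilon=\Big(\frac{s^2}{d}\Big)^{1/4}+\ell^{-1/3}+\frac{\log\chi}{\ell}.
$$

*In the high-dimensional limit, $\varepsilon\to0$ uniformly in $\beta$.*

Thus even hard attention, on average, reads only the first two moments of the context. The reason is the following inequality.

**Theorem 2** (Subgaussian directions see a Gaussian Laplace transform) *There are universal constants $C_0\ge2$ and $C$ with the following property. For a centered concentrated $X\in\mathbb R^D$ with covariance $\Sigma$, put*

$$
F(z)=\log\mathbb Ee^{\langle z,X\rangle},\qquad R(z)=F(z)-\tfrac12z^\top\Sigma z,
$$

$$
\Delta(z)=\sup_{t\in[0,2],\ h\in\mathbb R^D}\big\{|R(tz+h)|-C_0|h|^2\big\}.
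$$

*Then every $\tau$-subgaussian $Z$ satisfies $\mathbb E\Delta(Z)\le C(\tau+\tau^{3/2}D)$.*

The natural size of $F(Z)$ is $\tau D$, so the error is negligible as $\tau\to0$ and $D\to\infty$. For attention, freezing keeps $\tau$ at most of order $\ell/d$, however large $\beta$ is. The supremum over $h$ lets us pass from values of $F$ to attention outputs.

**Proposition 1** (The threshold is sharp) *For every $A>0$ there is $c>0$ such that, for all large $d$ and $N=\lceil e^{Ad}\rceil$, some instance of the token model with independent tokens satisfies*

$$\mathbb E\big|\mathbb E[O^S\mid Q]-a-BQ\big|^2\ge c\,s^2$$

*for every vector $a$ and matrix $B$. In these instances $\mathbb P(\mathcal E)\to1$ for a universal $\kappa$.*

### 4.2 Injectivity and Subtraction

Theorem 1 refines the discussion of confusion in [1]. While $\beta^2v(Q)\le2\ell$, the vector $M(Q)-\mathbb EV$ is proportional to the length of the query. ReLU linear attention discards exactly this length. For longer queries, $\gamma Q$ depends only on the direction of $Q$, so the Softmax signal itself confuses collinear queries.

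Subtraction also permits negative weights, and these matter when attention is sharp.

**Proposition 2** (Nonnegative features have limited gain) *In the token model, let $O^L$ be linear attention normalized by division, with any kernel function $\phi:\mathbb R^d\to[0,\infty)^k$ and almost surely positive denominator. Then*

$$\mathbb E\big|\langle O^L-\mathbb EV,\ \Sigma_{VK}Q\rangle\big|\le2\sqrt{\log 2k}\,\big(\sqrt d+\sqrt{2\ell}\big).$$

For a non-degenerate signal, the same inner product has order $s\sqrt d$. When $\ell\le d$, reproducing it from the same values therefore requires $\log2k\gtrsim s^2$. For hard attention this means $N^{\Omega(1)}$ nonnegative features, whereas InLine attention uses $d+1$ signed ones.

### 4.3 Noise of the Attention Output

Write $\operatorname{Var}(O\mid Q)=\mathbb E\big[|O-\mathbb E[O\mid Q]|^2\,\big|\,Q\big]$.

**Theorem 3** (InLine attention has less noise) *Consider the token model in the high-dimensional limit.*

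*(a) Suppose $N/(\chi d)\to\infty$ and, for a fixed $\delta>0$, $\sigma^2\le(1-\delta)\log\frac N{\chi d}$ with probability tending to one. Then $|O^S-O^I|=o_P(s)$.*

*(b) Suppose the tokens are independent and $\operatorname{tr}\Sigma_V\ge\kappa d$. Then, for every $\beta\in[d^{-1/2},\infty]$,*

$$
\operatorname{Var}(O^I\mid Q)\le(1+o_P(1))\,(1+\sigma^2)\,\frac{\operatorname{tr}\Sigma_V}N,
$$

$$
\operatorname{Var}(O^S\mid Q)\ge(1-o_P(1))\,\max\Big\{1+\sigma^2,\ e^{(1/2-o_P(1))\sigma^2}\Big\}\,\frac{\operatorname{tr}\Sigma_V}N .
$$

Let $T$ be any square-integrable target that is independent of the context given $Q$, and put $\mathcal R(O)=\mathbb E[|O-T|^2\mid Q]^{1/2}$. Under (b), Theorem 1 and the bias–variance decomposition give

$$\mathcal R(O^I)\le(1+o_P(1))\,\mathcal R(O^S)+o_P(s).$$

In this model, every Softmax head is therefore matched or outperformed by an InLine head of the same dimension.

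### 4.4 Local Modeling Capability

We now add a fixed number $n$ of *neighbors* $(K_i',V_i')$ to the context, for example a $3\times3$ window. They may depend on the query and on the other tokens. Assume that $\mathbb EQ=0$, that $\mathbb EK_i'=\mathbb EK$, and that each $(Q,K_i')$ is concentrated. With $v_0=\mathbb Ev(Q)$, define

$$
a_0=\begin{cases}\ell+\beta^2v_0/2,&\beta^2v_0\le2\ell,\\ \beta\sqrt{2\ell v_0},&\beta^2v_0>2\ell,\end{cases}
\qquad
a_i=\beta\operatorname{tr}\operatorname{Cov}(Q,K_i').
$$

The full Softmax output is $\alpha_0O^S+\sum_{i=1}^n\alpha_iV_i'$, where $\alpha_0$ is the total weight of the original context and $\alpha_i$ is the weight of neighbor $i$.

**Theorem 4** (A head is global or a fixed tap) *Consider the high-dimensional limit with $\beta<\infty$. Suppose that for a fixed $\delta>0$, one number $a_{i^*}$ among $a_0,\dots,a_n$ exceeds each of the others by at least $\delta a_0$. Then $\alpha_{i^*}\ge1-nN^{-\delta/2}$ with probability tending to one.*

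If $i^*=0$, almost all the weight lies on the part described by Theorem 1. Otherwise it lies on one neighbor, selected by second moments of the image and not by the individual query. This agrees with the choice in [1] to share one local stencil among all queries of an image.

At $\beta=d^{-1/2}$, the threshold is an average query–key covariance of only $\log N/\sqrt d$ per coordinate. By contrast, formula (1) gives a neighbor InLine weight $O_P(s\sqrt d/N)$, which vanishes when $N\gg s\sqrt d$. The local residual supplies the missing behavior.

## 5 Deep Networks

Place $N$ tokens on a square torus, with the maximum distance. Fix a depth $L$, a radius $r$, a number of heads and a constant $\Lambda$.

A *local block* applies one $\Lambda$-Lipschitz function to every window of radius $r$ and returns a vector of norm at most $\Lambda\sqrt d$. It can contain convolutions, MLPs and residual connections. The input is $x^0=T_0(g)$, where $T_0$ is a local block and $g$ is a field of independent standard Gaussian vectors. The layers are

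$$x^{l+1}=T_{l+1}\big(x^l,\ \sqrt d\,O(x^l)\big),\qquad l=0,\dots,L-1,$$

where each $T_{l+1}$ is a local block and $O$ collects the head outputs.

Each head forms its queries, keys and values from the centered tokens $x_u^l-\bar x^l$, using arbitrary matrices of operator norm at most $\Lambda$. It uses $\beta=\gamma=d^{-1/2}$ and attends to all sites at distance more than $2rL$ from the query. With this mask, InLine attention still has linear complexity. The factor $\sqrt d$ puts the attention signal on the scale of the tokens, so that it cannot be neglected.

**Theorem 5** (Deep equivalence) *Let $x^S$ and $x^I$ be the outputs obtained with Softmax heads and with InLine heads, using the same input and weights. If $N\ge\max\{d^{4L},\,2(4rL+1)^2\}$, then at every site $u$,*

$$\frac1d\,\mathbb E|x^S_u-x^I_u|^2\le\frac{C}{\sqrt d},$$

*where $C$ depends only on $L$, $r$, $\Lambda$ and the number of heads.*

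## 6 Conclusion

On concentrated tokens with $d\gg\log N$, the global part of a Softmax head is a noisy estimate of the InLine signal. Away from a critical window, its local part is a fixed tap or has vanishing weight. Within this model, subtraction and a local residual account for what Softmax attention computes. A remaining advantage must come from structure outside the model, such as separated clusters or distant tokens correlated with the query.

## References

[1] D. Han, Y. Pu, Z. Xia, Y. Han, X. Pan, X. Li, J. Lu, S. Song, G. Huang. Bridging the divide: Reconsidering Softmax and linear attention. NeurIPS, 2024.

[2] A. Katharopoulos, A. Vyas, N. Pappas, F. Fleuret. Transformers are RNNs. ICML, 2020.

[3] J. Dass et al. ViTALiTy: Unifying low-rank and sparse approximation for vision transformer acceleration with a linear Taylor attention. HPCA, 2023.

[4] B. Chen, T. Dao, E. Winsor, Z. Song, A. Rudra, C. Ré. Scatterbrain: Unifying sparse and low-rank attention approximation. NeurIPS, 2021.

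[5] V. Castin, P. Ablin, J. A. Carrillo, G. Peyré. A unified perspective on the dynamics of deep transformers. 2025.

[6] E. Boursier, C. Boyer. Softmax as linear attention in the large-prompt regime: a measure-based perspective. arXiv:2512.11784.

[7] N. Yang. Gaussian self-attention at long contexts: Sharp rates, score rank, and causal masks. arXiv:2611.40895.

[8] N. El Karoui. The spectrum of kernel random matrices. Ann. Statist., 2010.

[9] T. Hayase, R. Karakida. Gaussian equivalence for multi-head self-attention. arXiv:2610.10033.

[10] B. Derrida. Random-energy model: An exactly solvable model of disordered systems. Phys. Rev. B, 1981.

[11] A. Giorlandino, S. Goldt. Two failure modes of deep transformers and how to avoid them. 2025.

[12] G. Bruno, S. Chen, Z. Lin, Y. Polyanskiy, P. Rigollet. Scaling limits of long-context transformers. arXiv:2605.08505.

[13] P. Diaconis, D. Freedman. Asymptotics of graphical projection pursuit. Ann. Statist., 1984.

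[14] P. Hall, K.-C. Li. On almost linearity of low dimensional projections from high dimensional data. Ann. Statist., 1993.

[15] S. Sodin. Tail-sensitive Gaussian asymptotics for marginals of concentrated measures in high dimension. arXiv:math/0501382.

[16] H. Jiang, Y. T. Lee, S. Vempala. A generalized central limit conjecture for convex bodies. Geometric Aspects of Functional Analysis, 2020.

[17] M. E. A. Seddik, C. Louart, M. Tamaazousti, R. Couillet. Random matrix theory proves that deep learning representations of GAN-data behave as Gaussian mixtures. ICML, 2020.

[18] R. van Handel. On the subgaussian comparison theorem. arXiv:2512.18588.

[19] D. Hua, A. Song, S. Tudose. On Talagrand's convexity conjecture. arXiv:2605.10908.

[20] L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. Comm. Math. Phys., 2000.

[21] T. Austin. Measure concentration and the weak Pinsker property. Publ. Math. IHÉS, 2018.

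[22] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. arXiv:1811.11530.

[23] B. von Bahr, C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. Ann. Math. Statist., 1965.

[24] M. Ledoux. The Concentration of Measure Phenomenon. AMS, 2001.

# Appendix

## A Mathematical Proof

Both outputs in (1) are invariant under translation of the keys and commute with translation of the values. We therefore assume that $\mu$ is centered. We write $\|\cdot\|_p$ for $L^p$ norms, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms.

### A.1 Basic Estimates

We repeatedly use the Gibbs variational principle

$$\log\mathbb E_\mu e^g=\sup_{\mu'}\{\mathbb E_{\mu'}g-\mathrm{KL}(\mu'\|\mu)\}.$$

Let $f$ be as in the definition of concentration. Then $\operatorname{Var}f\le1$, so $\Sigma\preceq I$. Integrating the defining bound against a Gaussian variable $t$ gives $\mathbb Ee^{(f-\mathbb Ef)^2/4}\le\sqrt2$. Hence, with $H=\mathrm{KL}(\mu'\|\mu)$,

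$$
|\mathbb E_{\mu'}f-\mathbb E_\mu f|\le\sqrt{2H},\qquad
\mathbb E_{\mu'}(f-\mathbb E_\mu f)^2\le4H+2,\qquad
|\mathbb E_{\mu'}X|\le\sqrt{2H}.
\tag{3}
$$

For a centered function $g$ of one token, its average $\bar g$ over the context satisfies

$$
\|\bar g\|_p\le C_p\sqrt{\chi/N}\,\|g\|_p\quad(p\ge2),
\qquad
\mathbb E|\bar g|^{1+u}\le2(\chi/N)^u\,\mathbb E|g|^{1+u}\quad(0<u\le1).
\tag{4}
$$

In the first bound $g$ may be vector-valued and $C_2=1$. In the second it is scalar. For $\chi=1$ these are the Marcinkiewicz–Zygmund and von Bahr–Esseen [23] inequalities. For general $\chi$, apply them in each class and combine the classes by the triangle and Hölder inequalities.

**Lemma 1** (Tilted moments) *Let $X\in\mathbb R^D$ be centered and concentrated, and let $\mu_z$ have density $e^{\langle z,x\rangle-F(z)}$ with respect to its law. Then*

$$
|R(z)|\le\tfrac12|z|^2,\qquad|\nabla F(z)|\le2|z|,\qquad\|\nabla^2F(z)\|\le2+8|z|^2,
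$$

$$
\mathbb E_{\mu_z}|X|^2\le C(D+|z|^2),\qquad\|\nabla^2R(z)\|_*\le C\big(1+\sqrt D|z|+|z|^2\big).
$$

*Proof.* Both $F(z)$ and $\frac12z^\top\Sigma z$ lie in $[0,|z|^2/2]$, which gives the first bound.

The measure $\mu_z$ has mean $m=\nabla F(z)$ and covariance $\nabla^2F(z)$. Its relative entropy is $H=\langle z,m\rangle-F(z)\le|z|\sqrt{2H}$, so $H\le2|z|^2$. The next three bounds follow from (3).

For $f=|PX|$, put $a=\mathbb Ef\le\sqrt D$ and expand $f^2=a^2+2a(f-a)+(f-a)^2$. By (3),

$$\big|\operatorname{tr}P\big(\mathbb E_{\mu_z}XX^\top-\Sigma\big)\big|\le2\sqrt{2DH}+4H+2.$$

A symmetric matrix $A$ satisfies $\|A\|_*\le2\sup_P|\operatorname{tr}PA|$. Since $\nabla^2R(z)=\mathbb E_{\mu_z}XX^\top-\Sigma-mm^\top$, the last bound follows. ∎

### A.2 Proof of Theorem 2

Let $G$ be a standard Gaussian in $\mathbb R^D$. Write $U\preceq U'$ if $\mathbb Ef(U)\le\mathbb Ef(U')$ for all convex $f$. We use three known results.

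- **Comparison** [18, Theorem 1.1]. Suppose $U$ is centered and $\mathbb P(|\langle\theta,U\rangle|>x)\le2e^{-x^2/2}$ for all unit $\theta$ and $x\ge0$. Then $U\preceq cG$ for a universal $c$.
- **Coupling** [19, Proposition 3.3]. Suppose $U$ is finitely supported and $U\preceq G/2$. Then $U$ and $G$ can be coupled so that $\mathbb E[G\mid U]=U$ and each conditional law of $G$ given $U$ has a smooth log-concave density with respect to the standard Gaussian measure.
- **Contraction** [20]. Every such conditional law is the image of the standard Gaussian under a 1-Lipschitz map.

**Lemma 2** (Comparison with the mean) *Let $Y$ be finitely supported with mean $a$. Suppose $\log\mathbb Ee^{\langle\theta,Y-a\rangle}\le\lambda|\theta|^2/2$ for all $\theta$, where $0<\lambda\le32$. Then*

$$|\mathbb ER(Y)-R(a)|\le C\big(|a|^2+\lambda+\lambda^{3/2}D\big).$$

*Proof.* Put $\omega=2c\sqrt\lambda$. First let $T=\Psi(B_1)$, where $\Psi$ is $\omega$-Lipschitz and $B$ is a Brownian motion in $\mathbb R^D$.

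The heat semigroup preserves Lipschitz constants. So the martingale $T_t=\mathbb E[T\mid B_t]$ satisfies $dT_t=\Gamma_t\,dB_t$ with $\|\Gamma_t\|\le\omega$. Since $|\nabla R(z)|\le3|z|$, the stochastic integral in Itô's formula has mean zero, and

$$
|\mathbb ER(T)-R(\mathbb ET)|
=\frac12\Big|\int_0^1\mathbb E\operatorname{tr}\big(\Gamma_t\Gamma_t^\top\nabla^2R(T_t)\big)\,dt\Big|
\le C\omega^2\big(1+\sqrt D\|T\|_2+\|T\|_2^2\big).
$$

The last step uses Lemma 1 and $\|T_t\|_2\le\|T\|_2$. As $\omega\le C$ and $2\omega^2\sqrt D\|T\|_2\le\omega^3D+\omega\|T\|_2^2$,

$$
|\mathbb ER(T)-R(\mathbb ET)|\le C\big(\omega^2+\omega^3D+\omega\,\mathbb E|T|^2\big).
\tag{5}
$$

By the comparison theorem, $U=(Y-a)/\omega\preceq G/2$. Take the coupling above and set $T=a+\omega G$, so that $\mathbb E|T|^2=|a|^2+\omega^2D$.

Applied directly, (5) compares $\mathbb ER(T)$ with $R(a)$. Given $U$, the vector $T$ has mean $Y$ and is again an $\omega$-Lipschitz image of a Gaussian. Applied conditionally and then averaged, (5) compares $\mathbb ER(T)$ with $\mathbb ER(Y)$. Adding the two bounds proves the lemma. ∎

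**Lemma 3** (Decomposition) *Let $(Z,h)$ have a finitely supported law $\nu$, with $Z$ $\tau$-subgaussian, and put $Y=Z+h$. There is a finite mixture $\nu=\sum_wp_w\nu_w$ such that the means $a_w=\mathbb E_{\nu_w}Y$ satisfy*

$$
\log\mathbb E_{\nu_w}e^{\langle\theta,Y-a_w\rangle}\le4\tau|\theta|^2\quad\text{for all }\theta,
\qquad
\sum_wp_w|a_w|^2\le16\tau+4\,\mathbb E|h|^2 .
$$

*Proof.* On the simplex of laws $\nu'\ll\nu$, define

$$\Phi(\nu')=|\mathbb E_{\nu'}Y|^2-16\tau\,\mathrm{KL}(\nu'\|\nu).$$

The function $\Phi$ is continuous, so the convex hull of its graph is compact. Hence some finite mixture representing $\nu$, with all $p_w>0$, maximizes $\sum_wp_w\Phi(\nu_w)$.

Fix $w$ and $\nu'\ll\nu_w$. For small $t>0$, write $\nu_w=t\nu'+(1-t)\nu''$, where $\nu''=\nu_w+O(t)$. Let $a'$ and $a''$ be the corresponding means of $Y$. Splitting $\nu_w$ in this way changes the objective by $p_w$ times

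$$
t\big[|a'-a_w|^2-16\tau\,\mathrm{KL}(\nu'\|\nu_w)\big]+(1-t)\big[|a''-a_w|^2-16\tau\,\mathrm{KL}(\nu''\|\nu_w)\big].
$$

This is at most zero, and the second bracket is $O(t^2)$. Therefore $|a'-a_w|^2\le16\tau\,\mathrm{KL}(\nu'\|\nu_w)$. The Gibbs principle gives the first assertion.

Put $A=\sum_wp_w|a_w|^2$ and $I=\sum_wp_w\mathrm{KL}(\nu_w\|\nu)$. The maximum is at least $\Phi(\nu)\ge0$, so $16\tau I\le A$. Subgaussianity and the Gibbs principle give $|\mathbb E_{\nu_w}Z|^2\le4\tau(\mathrm{KL}(\nu_w\|\nu)+1)$. Thus

$$A\le8\tau(I+1)+2\,\mathbb E|h|^2\le A/2+8\tau+2\,\mathbb E|h|^2,$$

which is the second assertion. ∎

*Proof of Theorem 2.* Let $Z$ be $\tau$-subgaussian with $\tau\le4$, and suppose first that $(Z,h)$ is finitely supported. Apply Lemma 2 with $\lambda=8\tau$ to each piece from Lemma 3, and use $|R(a_w)|\le|a_w|^2/2$. For a universal $C_0\ge2$, we obtain

$$
|\mathbb ER(Z+h)|\le C_0\big(\mathbb E|h|^2+\tau+\tau^{3/2}D\big).
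\tag{6}
$$

This extends to all $(Z,h)$ with $h\in L^2$. Indeed, conditional expectations on increasing finite partitions preserve subgaussianity and converge in $L^2$, while $R$ is continuous with quadratic growth.

Next, $|R(tz+h)|-C_0|h|^2\le4|z|^2-|h|^2$. So $0\le\Delta(z)\le4|z|^2$, which proves the theorem for $\tau>1$. It also shows that the supremum is attained with $|h|\le2|z|$.

For $\tau\le1$, choose a maximizer $(t,h)$ measurably in $Z$. Let $S$ be the event $R(tZ+h)>0$. The vector $tZ\mathbf 1_S$ is $4\tau$-subgaussian, so (6) applies to $(tZ\mathbf 1_S,h\mathbf 1_S)$. It also applies with the complement of $S$. Since $R(0)=0$, adding the two bounds gives

$$\mathbb E|R(tZ+h)|\le C_0\,\mathbb E|h|^2+C(\tau+\tau^{3/2}D).$$

This is the claim. ∎

### A.3 Proof of Theorem 1

We show that the law of the attended token nearly attains the supremum in the Gibbs principle. The next lemma then identifies its mean.

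**Lemma 4** (Near-optimizers have linear means) *Let $\mu'$ have mean $m$ and $H=\mathrm{KL}(\mu'\|\mu)$. For any $z$, put $\eta=\frac12z^\top\Sigma z-\langle z,m\rangle+H$. Then*

$$|m-\Sigma z|^2\le(4C_0+2)\big(\eta+\Delta(z)\big).$$

*In particular, $|\nabla F(z)-\Sigma z|^2\le C\Delta(z)$.*

*Proof.* For every $h$,

$$
\langle z+h,m\rangle-H\le F(z+h)\le\tfrac12z^\top\Sigma z+\langle h,\Sigma z\rangle+(C_0+\tfrac12)|h|^2+\Delta(z).
$$

Take $h=(m-\Sigma z)/(2C_0+1)$. For $\mu'=\mu_z$ we have $\eta=-R(z)\le\Delta(z)$. ∎

**Step 1: the attended token.** Condition on a query in $\mathcal E$. Put

$$z=(\gamma Q,0),\qquad y_j=\langle z,X_j\rangle,\qquad\Delta=\Delta(z),\qquad b=\beta/\gamma\ge1.$$

Then $z^\top\Sigma z=\sigma^2\le2\ell$, with equality if $b>1$. Also,

$$|F(tz)-t^2\sigma^2/2|\le\Delta\qquad(0\le t\le2).\tag{7}$$

Let $w_j\propto e^{by_j}$ be the Softmax weights, and define $\mu'(A)=\mathbb E\sum_jw_j\mathbf 1_A(X_j)$. Let $m,H,\eta$ be as in Lemma 4. The value block of $m$ is $\mathbb E[O^S\mid Q]$, and that of $\Sigma z$ is $M(Q)$.

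A uniformly chosen token has law $\mu$. Data processing therefore gives

$$H\le\mathbb E\sum_jw_j\log(Nw_j)\le\ell.$$

Define $\varphi(t)=\mathbb E\log\frac1N\sum_je^{ty_j}$. This function is convex, with $\varphi(0)=\varphi'(0)=0$ and $\varphi(t)\le F(tz)$. Moreover $\langle z,m\rangle\ge\varphi'(1)$, because the attended logit increases with $b$. If $b=1$, the entropy bound reads $H\le\langle z,m\rangle-\varphi(1)$. Hence

$$
\eta\le\begin{cases}\sigma^2/2-\varphi(1),&b=1,\\ \sigma^2-\varphi'(1),&b>1.\end{cases}
\tag{8}
$$

By (3), $|m|^2\le2\ell$. We also have $|m|\le2|z|$. For $b=1$ this follows from $|m|^2/2\le H\le\langle z,m\rangle$, and for $b>1$ from $2\ell=\sigma^2\le|z|^2$.

**Step 2: the partition function.** Suppose that

$$
\max\Big\{\ell^{-1/3},\ \frac{4\log\chi}\ell,\ \sqrt{12\Delta/\ell}\Big\}\le u\le\frac12 .
\tag{9}
$$

Put $t=1-u$ and $Y_j=e^{ty_j-F(tz)}$, so that $\mathbb EY_j=1$. By (7),

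$$\log\mathbb EY_j^{1+u}\le u(1+u)t^2\sigma^2/2+3\Delta\le u(1-u)\ell+3\Delta .$$

We have $\mathbb E|Y_j-1|^{1+u}\le2\,\mathbb EY_j^{1+u}$ and $1-e^{-1/\ell}\ge1/(2\ell)$. So (4) and Markov's inequality give

$$
p:=\mathbb P\big(\bar Y<e^{-1/\ell}\big)\le16\ell^2e^{-u^2\ell+u\log\chi+3\Delta}\le16\ell^2e^{-\ell^{1/3}/2}\le C\ell^{-4}.
\tag{10}
$$

On the exceptional event, use Jensen's inequality $\log\frac1N\sum_je^{ty_j}\ge t\bar y$, together with $\|\bar y\|_2\le\sigma$. Since $0\le F(tz)\le2\ell$,

$$\varphi(t)\ge F(tz)-\frac1\ell-2\ell p-\sigma\sqrt p\ \ge\ \frac{(1-u)^2\sigma^2}2-\Delta-\frac C\ell .$$

Monotonicity, convexity and (7) now yield

$$
\varphi(1)\ge\frac{\sigma^2}2-u\sigma^2-\Delta-\frac C\ell,
$$

$$
\varphi'(1)\ge\frac{\varphi(1-u)-\varphi(1-2u)}u\ge\sigma^2-\frac32u\sigma^2-\frac{2\Delta+C/\ell}u .
$$

In both cases of (8), it follows that $\eta\le2u\sigma^2+(2\Delta+C/\ell)/u$.

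**Step 3: the choice of $u$.** Assume $\varepsilon\le1/8$ and take $u=\max\{4\varepsilon,\sqrt{12\Delta/\ell}\}$.

If $u\le1/2$, then (9) holds. In addition, $u\sigma^2\le4\varepsilon\sigma^2+\sigma\sqrt{24\Delta}$ and $1/\ell\le\varepsilon^2$. Lemma 4 and the arithmetic–geometric mean inequality give

$$|m-\Sigma z|^2\le C\big(\varepsilon(1+\sigma^2)+\Delta/\varepsilon\big).\tag{11}$$

If $u>1/2$, then $\ell\le48\Delta$. Both $|m|^2$ and $|\Sigma z|^2$ are at most $2\ell$, so (11) still holds.

**Step 4: averaging over the query.** On $\mathcal E$ we have $\gamma^2\le\tau:=2s^2/(\kappa d)$. Thus $Z=z\mathbf 1_{\mathcal E}$ is $\tau$-subgaussian. Theorem 2 gives

$$
\mathbb E\,\sigma^2\mathbf 1_{\mathcal E}\le\mathbb E|Z|^2\le C_\kappa s^2,
\qquad
\mathbb E\,\Delta\mathbf 1_{\mathcal E}\le C_\kappa\Big(\frac{s^2}d+\frac{s^3}{\sqrt d}\Big)\le C_\kappa\varepsilon^2s^2 .
$$

Averaging (11), we obtain $\mathbb E|m-\Sigma z|^2\mathbf 1_{\mathcal E}\le C_\kappa\varepsilon s^2$. If $\varepsilon>1/8$, the same bound follows from $|m-\Sigma z|\le3|z|$. This proves the theorem for $O^S$.

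For InLine attention,

$$O^I=\frac1N\sum_j(1+y_j)V_j-\bar y\,\bar V.\tag{12}$$

The first term has conditional mean $M(Q)$. By (4), $\|\mathbb E\bar V\bar K^\top\|\le\chi/N$, so the bias is at most $(\chi/N)|z|$. Finally, $(\chi/N)^2\le2\varepsilon$, as one sees by considering $\chi\le\sqrt N$ and $\chi>\sqrt N$ separately. ∎

On $\mathcal E$ we have $\sigma^2\ge\kappa s^2$. Step 4 therefore shows that, in the high-dimensional limit,

$$
|z|=O_P(s)=O_P(\sigma),\qquad\Delta=o_P(s^2),\qquad|m-\Sigma z|=o_P(s).
\tag{13}
$$

### A.4 Proof of Theorem 3

We keep the notation of A.3. All moments are conditional on $Q$. Splitting $|V|$ into its mean and its fluctuation, and using (4), gives

$$
\|(1+y_1)V_1\|_2\le\sqrt{(1+\sigma^2)\operatorname{tr}\Sigma_V}+C(1+|z|),
\qquad
\|\bar y\,\bar V\|_2\le C\frac\chi N|z|\sqrt d .
\tag{14}
$$

**Part (a).** By (4) and (12)–(14), $O^I=M(Q)+o_P(s)$.

With probability tending to one, $\sigma^2<2\ell$, and hence $\gamma=\beta$. Put $Y_j=e^{y_j-F(z)}$. Then $\mathbb EY_j^2\le e^{\sigma^2+3\Delta}$ by (7), and

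$$
\sum_jw_jX_j-\nabla F(z)=\frac{\frac1N\sum_jY_j\big(X_j-\nabla F(z)\big)}{\bar Y}.
\tag{15}
$$

The numerator is centered. By (4) and Lemma 1 applied at $2z$, its second moment is at most

$$C\frac\chi N\,e^{\sigma^2+3\Delta}\,(d+|z|^2).$$

This is $o_P(1)$ by (13) and the hypothesis. Similarly, $\bar Y=1+o_P(1)$. Lemma 4 gives $\nabla F(z)=\Sigma z+o_P(s)$, so $O^S=M(Q)+o_P(s)$.

**Part (b).** The bound for $O^I$ follows from (12)–(14) and independence.

For $O^S$, we use the Hájek projection inequality

$$\operatorname{Var}(O^S)\ge N\operatorname{Var}\big(\mathbb E[O^S\mid X_1]\big).$$

Let $O'$ be the Softmax output on tokens $2,\dots,N$, so that $O^S=O'+w_1(V_1-O')$. The function $\rho(x)=N\,\mathbb E[w_1\mid X_1=x]\le N$ is the density of $\mu'$ with respect to $\mu$. We have

$$
N\big(\mathbb E[O^S\mid X_1]-\mathbb EO'\big)=\rho V_1-\rho\zeta,
\qquad
\zeta(x)=\frac N{\rho(x)}\,\mathbb E[w_1O'\mid X_1=x],
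$$

with $\zeta=0$ where $\rho=0$. We need three estimates.

1. The vector $\zeta(x)$ is the mean value under a probability measure whose density with respect to $\mu$ is at most $N^2/\rho(x)$. By (3), $|\zeta|^2\le4\ell+2\log(1/\rho)$. Thus $\rho^2|\zeta|^2\le4\ell\rho^2+1$. Since $\|\rho\|_2\ge1$, we get $\|\rho\zeta\|_2\le\sqrt{5\ell}\,\|\rho\|_2$.
2. The probability density $\rho^2/\|\rho\|_2^2$ is at most $N^2$. Applying (3) to $f=|V|$ gives $\|\rho V_1\|_2\ge\|\rho\|_2\big(\sqrt{\operatorname{tr}\Sigma_V}-1-2\sqrt\ell\big)$.
3. We have $|\mathbb E\rho V_1|\le|m|\le\sqrt{2\ell}$.

Together they yield

$$N\operatorname{Var}(O^S)\ge\|\rho\|_2^2\,\big(\sqrt{\operatorname{tr}\Sigma_V}-C\sqrt\ell\big)_+^2=(1-o(1))\,\|\rho\|_2^2\operatorname{tr}\Sigma_V .$$

It remains to bound $\|\rho\|_2$. Since $\langle z,m\rangle=\mathbb E(\rho-1)y_1$, Cauchy–Schwarz gives $\|\rho\|_2^2\ge1+\langle z,m\rangle^2/\sigma^2$. Jensen's inequality and the Gibbs principle give $\|\rho\|_2^2\ge e^H\ge e^{\langle z,m\rangle-F(z)}$.

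By (7) and (13), $\langle z,m\rangle=(1+o_P(1))\sigma^2$ and $F(z)=(\frac12+o_P(1))\sigma^2$. This proves both lower bounds. ∎

### A.5 Proof of Theorem 4

If $X\in\mathbb R^D$ is centered and concentrated, then $|PX|^2$ has standard deviation $O(\sqrt D)$ for every projection $P$. A symmetric matrix of norm at most one is a difference of two averages of projections, so the same holds for its quadratic form. Consequently,

$$v(Q)=v_0+O_P(\sqrt d),\qquad\beta Q^\top K_i'=a_i+O_P(\beta\sqrt d).$$

In particular, $v_0\ge\kappa d/2$ eventually. Since $a_0\ge\beta\sqrt{2\ell v_0}$, the logit of neighbor $i$ is $a_i+o_P(a_0)$.

For the original context, put $\psi(t)=\log\sum_je^{ty_j}$. For fixed $t\in[\frac12,1]$, Markov's inequality, (7) and (13) give

$$\psi(t)\le\ell+t^2\sigma^2/2+o_P(\ell).$$

For fixed $t\in[\frac12,1)$, the matching lower bound follows from (10).

Since $b\ge1$, we have $\psi(b)\le b\psi(1)$. In the other direction, for fixed $u\in(0,\frac14]$, convexity gives

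$$
\begin{aligned}
\psi(b)&\ge\psi(1-u)+(b-1+u)\,\frac{\psi(1-u)-\psi(1-2u)}u\\
&\ge\ell+\sigma^2/2+(b-1)\sigma^2-Cub\ell-o_P(b\ell).
\end{aligned}
$$

Either $b=1$ or $\sigma^2=2\ell$. In both cases the first three terms sum to $b(\ell+\sigma^2/2)$, which is the expression defining $a_0$ with $v(Q)$ in place of $v_0$. Letting $u\downarrow0$ gives $\psi(b)=(1+o_P(1))a_0$.

Thus each of the $n+1$ unnormalized weights has logarithm $a_i+o_P(a_0)$. With probability tending to one, the weight indexed by $i^*$ exceeds each of the others by a factor $e^{\delta a_0/2}\ge N^{\delta/2}$. ∎

### A.6 Proof of Theorem 5

Constants here may depend on the fixed parameters. We treat one head per layer, since a fixed number of heads changes only the constants.

Define two *population networks* on the same torus. They center tokens by their expectation and replace $\sqrt d\,O$ by

$$A^S(Q)=\sqrt d\,\nabla_VF(Q/\sqrt d,0),\qquad A^I(Q)=\Sigma_{VK}Q,$$

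respectively. Here $F$ and $\Sigma$ belong to the one-site law of $(K,V)$ in the current layer of that network. A population token in layer $l$ depends only on the noise within distance $r(l+1)$.

**Step 1: concentration propagates.** We claim that every population token is a $C$-Lipschitz function of $g$. This holds in layer zero.

If it holds in layer $l$, then $(Q,K,V)/C$ is concentrated. Hence $\|\Sigma_{VK}\|\le C$, and $A^I$ is $C$-Lipschitz. All queries lie in a ball of radius $C\sqrt d$. On this ball $A^S$ is $C$-Lipschitz by Lemma 1. Composing with the next local block proves the claim.

**Step 2: the population networks agree.** Unprimed symbols refer to the Softmax network and primed symbols to the InLine network. Put $e_l^2=\mathbb E|x_u^l-x_u'^{\,l}|^2$, so that $e_0=0$.

The vector $Q/\sqrt d$ is $(C/d)$-subgaussian. After rescaling by a constant, Theorem 2 and Lemma 4 give

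$$\mathbb E|A^S(Q)-\Sigma_{VK}Q|^2\le C\sqrt d .$$

For centered vectors $U,W$, Cauchy–Schwarz in each row gives $\|\mathbb EUW^\top\|_F^2\le\mathbb E|U|^2\,\|\operatorname{Cov}W\|$. Apply this to the two terms of

$$\Sigma_{VK}-\Sigma_{VK}'=\mathbb E(V-V')K^\top+\mathbb EV'(K-K')^\top$$

to get $\|\Sigma_{VK}-\Sigma'_{VK}\|_F\le Ce_l$. Since $\|\operatorname{Cov}Q\|$ and $\|\Sigma'_{VK}\|$ are bounded,

$$\mathbb E|\Sigma_{VK}Q-\Sigma_{VK}'Q'|^2\le Ce_l^2.$$

Hence $e_{l+1}^2\le C(e_l^2+\sqrt d)$, and so $e_L^2\le C\sqrt d$.

**Step 3: each finite network follows its population network.** First run a finite head on population tokens centered by their expectation. At each site, the context has at least $N/2$ tokens, is independent of the query, and has $\chi\le C$. Also $|z|\le C$, so all fixed moments of $Y_j^{\pm1}$ in (15) are bounded.

Use (4) with $p=8$, Hölder's inequality and $1/\bar Y\le\overline{Y^{-1}}$ in (15). This shows that $\sqrt d\,O^S$ is within $Cd/\sqrt N$ of $A^S(Q)$ in $L^4$. Formula (12) gives the same bound for InLine attention. The maximum of this error over the $N$ sites therefore has $L^4$ norm at most $CdN^{-1/4}$.

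Centering by the empirical mean instead moves every token by at most $C\sqrt{d/N}\le CN^{-1/4}$ in $L^4$.

On tokens of norm at most $C\sqrt d$, both maps $x\mapsto\sqrt d\,O(x)$ are $Cd$-Lipschitz for the norm $\max_u|x_u|$. For InLine attention this follows directly from (1). For Softmax attention, perturbing the tokens by $\xi$ changes each logit by at most $C\xi$, and hence changes the weights by at most $C\xi$ in $\ell_1$.

Let $E_l$ be the maximum over sites of the distance between finite and population tokens. We have shown that $E_0=0$ and

$$\|E_{l+1}\|_4\le Cd\,\big(\|E_l\|_4+N^{-1/4}\big).$$

Thus $\|E_L\|_4\le Cd^LN^{-1/4}\le C$ for both networks. Combining this with Step 2 proves the theorem. ∎

### A.7 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $\xi$ be uniform on $\{\pm1\}^d$ and put $K=V=c_0\xi$. By Talagrand's convex concentration inequality [24], $(K,V)$ is concentrated for a universal $c_0>0$. Let $Q$ be standard Gaussian, $t=\sqrt A/2$ and $\beta=t/c_0$. Then $\mathbb P(\mathcal E)\to1$ with $\kappa=\min\{1,c_0^2/2\}$.

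With $z=(\beta Q,0)$, the value block of $\nabla F(z)$ is $c_0\tanh(tQ)$, taken coordinatewise. In (15),

$$\mathbb E[Y_j^2\mid Q]=\prod_i\big(1+\tanh^2(tQ_i)\big)\le e^{t^2|Q|^2}.$$

This is at most $\sqrt N$ when $|Q|^2\le2d$. Hence $O^S=c_0\tanh(tQ)+o_P(1)$. Both vectors have norm at most $c_0\sqrt d$, so their squared $L^2$ distance is $o(d)$.

By independence of the coordinates, the squared $L^2$ distance from $\tanh(tQ)$ to the affine maps is $d$ times the corresponding one-dimensional quantity, which is positive. Since $s^2\le Ad+1$, the claim follows. ∎

*Proof of Proposition 2.* The output $O^L$ is a convex combination of at most $k$ vectors

$$O_a=\frac{\sum_j\phi_a(K_j)V_j}{\sum_j\phi_a(K_j)},$$

where features with zero denominator are omitted. These vectors do not depend on $Q$, and $|\Sigma_{VK}^\top O_a|\le\max_j|V_j|$.

For any $k$ unit vectors $\theta_a$, subgaussianity gives $\mathbb E\max_a|\langle\theta_a,Q\rangle|\le2\sqrt{\log2k}$. Apply this conditionally on the context. Concentration gives $\mathbb E\max_j|V_j|\le\sqrt d+\sqrt{2\ell}$, which completes the proof. ∎

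## B Limitations

Concentration excludes mixtures of separated clusters, and some such restriction is necessary. Let $K=V$ be equally likely to be a standard Gaussian on the first half or on the second half of the coordinates. For $\beta Q=(z_1,z_2)$, infinite-context Softmax attention returns $(pz_1,(1-p)z_2)$, where

$$p=\big(1+e^{(|z_2|^2-|z_1|^2)/2}\big)^{-1}.$$

This head selects a cluster and is not affine. The token model also excludes queries with a large fixed mean and distant keys correlated with the query.

Errors are measured over all $d$ value coordinates together. The constants and the rate $\varepsilon$ are not optimized and give no numerical guarantee at current model sizes. The variance comparison requires independent tokens, Theorem 4 does not describe the critical window, and Theorem 5 covers only fixed depth at the standard temperature. We do not study training, and we have not tested whether the features of trained vision models satisfy our assumptions.
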